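# Uniform smoothness conditions and a cube root threshold for convergence rates in nonlinear ℓ¹-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates for the ℓ¹-regularization of nonlinear equations with non-sparse solutions usually combine a smoothness condition on the derivative at the solution with a condition of tangential cone type. We ask whether the latter can be dropped if the former holds uniformly near the solution. For weak\*-to-weak continuous $C^3$ operators with a unique ℓ¹-norm minimizing solution, interior to the domain, the rate $\varphi(\delta)$ of the linear theory is retained whenever $\varphi(\delta)=o(\delta^{1/3})$. The known linearization argument requires a Hölder exponent above $1/2$. If the neighbouring derivatives are instead dominated by the derivative at the solution, the thresholds are $O(\delta^{1/m})$ for $C^m$ operators and $o(1/\log(1/\delta))$ for analytic ones. For rate functions generated by diagonal comparison operators, which include those given by bounds on the source elements, all these thresholds are exact. Beyond them there are injective operators for which convergence is arbitrarily slow under every parameter choice. For the cube root threshold, polynomials of degree three suffice.

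**MSC2020 subject classification:** 47J06, 65J20, 47A52, 49J40

**Keywords:** Nonlinear ill-posed problems, ℓ¹-regularization, convergence rates, uniform source conditions, tangential cone condition, arbitrarily slow convergence.

## 1 Introduction

Inverse problems whose unknown has few significant coefficients in some basis lead to equations

$$F(x)=y,\qquad x\in\mathcal D(F)\subseteq\ell^1, \tag{1.1}$$

where $F$ maps into a real Banach space $Y$. Given data with $\|y^\delta-y\|\le\delta$, one approximates a solution $x^\dagger$ by global minimizers $x_\alpha^\delta$ of

$$\frac1p\|F(x)-y^\delta\|^p+\alpha\|x\|\to\min,\qquad x\in\mathcal D(F), \tag{1.2}$$

with $\alpha>0$ and $1\le p<\infty$. Throughout, the norm of an element of $\ell^1$ is its ℓ¹-norm.

Boţ and Hofmann [1] proved convergence rates for non-sparse $x^\dagger$ under two hypotheses. The first, which goes back to Grasmair [7], is the *smoothness condition*

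$$e_k=F'(x^\dagger)^*f_k,\qquad f_k\in Y^*,\quad k\in\mathbb N, \tag{1.3}$$

on the unit sequences $e_k$. The second is the *nonlinearity condition*

$$\|F'(x^\dagger)(x-x^\dagger)\|\le\sigma(\|F(x)-F(x^\dagger)\|). \tag{1.4}$$

If $\sum_{k>n}|x_k^\dagger|=O(n^{-\mu})$, $\sum_{k\le n}\|f_k\|=O(n^\nu)$ and $\sigma(t)=Ct^\kappa$, their rate is $\delta^{\kappa\mu/(\mu+\nu)}$.

For linear operators, condition (1.3) was used in [2], weakened in [6], and shown in [5] to be unnecessary in the injective, weak\*-to-weak continuous case. For nonlinear operators, the existence theorem [4] for variational source conditions gives no explicit rate. The explicit rates of Miller and Hohage [11] assume that $\|F(x)-F(\tilde x)\|$ is equivalent to a weighted ℓ²-norm of $x-\tilde x$; see [12] for a statistical counterpart. Without such a structural condition, Stefanov and Uhlmann [13, Theorem 2] showed that Hölder stability passes from the linearization to $F$ if the exponent exceeds $1/2$. They impose the same restriction when the linear estimate holds throughout a neighbourhood.

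Condition (1.3) involves the unknown solution. A verification will therefore normally establish more, namely

$$e_k=F'(x)^*f_k(x),\qquad \|f_k(x)\|\le Kw_k,\qquad k\in\mathbb N, \tag{1.5}$$

for all $x$ near $x^\dagger$, with weights $w_k\to\infty$. We ask *to what extent this uniformity can replace (1.4)*. For linear operators, (1.5) yields the rate function

$$\Phi(t)=\sum_{k=1}^\infty\min\{|x_k^\dagger|,w_kt\}. \tag{1.6}$$

Under the continuity and uniqueness requirements of Assumption 2.1, we obtain the following alternative for every $x^\dagger\neq0$ and all such weights.

- If $\Phi(t)=o(t^{1/3})$, every $C^3$ operator satisfying (1.5) has the rate $O(\Phi(\delta))$.
- Otherwise, convergence can be slower than any prescribed function, even for injective cubic operators satisfying (1.5).

We also study the opposite comparison, in which the neighbouring derivatives are bounded above by the derivative at $x^\dagger$. In that case the threshold keeps improving with the regularity of $F$ and does not stop at $1/3$.

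Section 2 contains the hypotheses and three lemmas. The rates are proved in Section 3 and their sharpness in Section 4. Section 5 records what remains open.

## 2 Standing assumptions and three technical lemmas

An *index function* is a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at zero. A concave index function is subadditive and satisfies $\varphi(ct)\le c\varphi(t)$ for $c\ge1$. We write $P_n$ for truncation after the $n$-th component.

**Assumption 2.1**

(a) *$\mathcal D(F)$ is weak\* closed, and $F$ is weak\*-to-weak sequentially continuous.*

(b) *$x^\dagger$ is the only solution of (1.1) with minimal ℓ¹-norm.*

(c) *$F$ is continuously Fréchet differentiable on a ball $\mathcal B=\{x:\|x-x^\dagger\|<\rho\}\subseteq\mathcal D(F)$.*

(d) *A bounded linear operator $A$ from $\ell^1$ into a Banach space $Y_0$, a number $\beta>0$ and a concave index function $\varphi$ satisfy*

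$$\beta\|h\|\le\|x^\dagger+h\|-\|x^\dagger\|+\varphi(\|Ah\|)\qquad\text{for all }h\in\ell^1. \tag{2.1}$$

Item (a) guarantees that (1.2) has minimizers [1, Proposition 2.4(i)]. Item (d) is the usual variational inequality for the linear *comparison operator* $A$. Thus any of the rate functions from [2, 5, 6, 11] may be used.

We call $A$ *diagonal* if $Y_0$ is $c_0$ or $\ell^2$ and $(Ah)_k=h_k/w_k$ with $0<w_k\to\infty$. For any $A$ and $x\in\ell^1$, put

$$d_x(t)=\sup\{\|x\|-\|x+g\|:\ g\in\ell^1,\ \|Ag\|\le t\}.$$

This function is concave and nondecreasing, and it is positive for $t>0$ if $x\ne0$. Every $\varphi$ in (2.1) satisfies $\varphi\ge d_{x^\dagger}$. The next lemma is a variant of [2, Lemma 5.1] and [11, Lemma 13].

**Lemma 2.2 (rate functions)** *Let $x^\dagger\ne0$.*

(i) *If $e_k=A^*f_k$ for all $k$, then (2.1) holds with $\beta=1$ and $\varphi(t)=2\sum_k\min\{|x^\dagger_k|,\|f_k\|t\}$. In particular, $d_{x^\dagger}$ is an index function.*

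(ii) *If $A$ is diagonal, then (2.1) holds with $\beta=1$ and $\varphi=2d_{x^\dagger}$. For $Y_0=c_0$ one has $d_{x^\dagger}=\Phi$.*

**Proof.** Componentwise,

$$|h_k|-|x^\dagger_k+h_k|+|x^\dagger_k|\le2\min\{|x^\dagger_k|,|h_k|\}.$$

Summing and using $|h_k|\le\|f_k\|\|Ah\|$ gives (i), with $\varphi(t)\to0$ by dominated convergence.

For (ii), set $g_k=-\operatorname{sgn}(x^\dagger_k)\min\{|x^\dagger_k|,|h_k|\}$. Then $\|Ag\|\le\|Ah\|$, so

$$\sum_k\min\{|x^\dagger_k|,|h_k|\}=\|x^\dagger\|-\|x^\dagger+g\|\le d_{x^\dagger}(\|Ah\|).$$

If $Y_0=c_0$, the constraint $\|Ag\|\le t$ means $|g_k|\le w_kt$ for all $k$, and the supremum is computed componentwise. □

We link $F$ to $A$ by one of two conditions, each required for all $x\in\mathcal B$ and $h\in\ell^1$ with some $K\ge1$:

$$\|Ah\|\le K\|F'(x)h\|, \tag{L}$$

$$\|Ah\|\le K\|F'(x^\dagger)h\|\quad\text{and}\quad\|F'(x)h\|\le K\|F'(x^\dagger)h\|. \tag{U}$$

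**Remark 2.3** For diagonal $A$ with $Y_0=c_0$, condition (L) reads $|h_k|\le Kw_k\|F'(x)h\|$. By the Hahn–Banach theorem, this is exactly (1.5). The second inequality in (U) holds if $F'(x)=R_xF'(x^\dagger)$ with uniformly bounded $R_x$. The classical derivation of the tangential cone condition from this factorization requires $R_x$ to be close to the identity [8]; see also [10]. We impose no such requirement.

Regularity of $F$ always refers to $\mathcal B$. We call $F$ *analytic* if it is smooth and $\|F^{(m)}(x)\|\le Mm!R^{-m}$ on $\mathcal B$ for all $m\ge2$ and some $M,R>0$. *Quadratic* means polynomial of degree at most two. For $F\in C^m$, let

$$\omega_m(r)=\sup\{\|F^{(m)}(x)-F^{(m)}(x^\dagger)\|:\|x-x^\dagger\|\le r\}.$$

**Lemma 2.4 (linearization estimates)** *Let Assumption 2.1(c) hold.*

(i) *As $h\to0$, the expression $F(x^\dagger+h)-F(x^\dagger)-F'(x^\dagger+h/2)h$ is $o(\|h\|^2)$ if $F\in C^2$ and $O(\|h\|^3)$ if $F\in C^3$. It vanishes if $F$ is quadratic.*

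(ii) *If $F\in C^m$, $m\ge2$, satisfies (U) and $4Km\|h\|<\rho$, then*

$$\|F'(x^\dagger)h\|\le2\|F(x^\dagger+h)-F(x^\dagger)\|+3\,\omega_m(4Km\|h\|)\,(4\mathrm eK\|h\|)^m. \tag{2.2}$$

**Proof.** (i) This is the midpoint rule. With $z=x^\dagger+h/2$, the expression equals

$$\int_{-1/2}^{1/2}\big[F'(z+sh)-F'(z)-sF''(z)h\big]h\,ds.$$

The bracket has norm at most $\omega_2(\|h\|)\|h\|$. In the three cases, $\omega_2(r)$ is $o(1)$, $O(r)$ and zero, respectively.

(ii) Put $N=4Km$ and $v(s)=F'(x^\dagger+sh)h$ for $|s|\le N$. Let $T$ be the Taylor polynomial of $v$ at zero of degree $m-1$. Since $m^{m-1}/(m-1)!\le\mathrm e^m$, we have on $[-N,N]$

$$\|v-T\|\le\omega_m(N\|h\|)\|h\|^m\frac{N^{m-1}}{(m-1)!}\le E:=\omega_m(N\|h\|)(4\mathrm eK\|h\|)^m.$$

By (U), it follows that $\|T\|\le K\|v(0)\|+E$ there.

Bernstein's inequality [3, Chapter 4] states that a polynomial $T$ of degree at most $m$ satisfies

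$$\|T'(s)\|\le\frac{m}{\sqrt{N^2-s^2}}\max_{[-N,N]}\|T\|,\qquad |s|<N.$$

It extends to $Y$-valued polynomials by applying functionals. For $0\le s\le1$, the factor is at most $2m/N=1/(2K)$. As $T(0)=v(0)$, we obtain

$$\|v(s)-v(0)\|\le\tfrac12\|v(0)\|+\tfrac32E,\qquad 0\le s\le1.$$

Since $\int_0^1v(s)\,ds=F(x^\dagger+h)-F(x^\dagger)$, inequality (2.2) follows. □

**Lemma 2.5 (from local to global)** *Let Assumption 2.1 hold. If*

$$\beta'\|x-x^\dagger\|\le\|x\|-\|x^\dagger\|+C\varphi(\|F(x)-y\|) \tag{2.3}$$

*holds near $x^\dagger$ with constants $\beta',C>0$, then it holds on $\mathcal D(F)$ with other positive constants.*

**Proof.** Suppose (2.3) holds for $\|x-x^\dagger\|<\rho'$. We claim that, for some $\varepsilon>0$, every other $x\in\mathcal D(F)$ satisfies

$$\|x\|\ge\|x^\dagger\|+\varepsilon\qquad\text{or}\qquad\|F(x)-y\|\ge\varepsilon.$$

Otherwise there is a sequence with $\|x^{(n)}-x^\dagger\|\ge\rho'$, $\limsup\|x^{(n)}\|\le\|x^\dagger\|$ and $F(x^{(n)})\to y$. A subsequence converges weak\*. By (a), (b) and lower semicontinuity of the norm, its limit is $x^\dagger$ and its norms converge to $\|x^\dagger\|$. In $\ell^1$ these two properties imply norm convergence [1, Lemma 2.2], a contradiction.

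Now use $\|x-x^\dagger\|\le(\|x\|-\|x^\dagger\|)+2\|x^\dagger\|$. In the first alternative the last term is at most $2\|x^\dagger\|(\|x\|-\|x^\dagger\|)/\varepsilon$. In the second it is at most $2\|x^\dagger\|\varphi(\|F(x)-y\|)/\varphi(\varepsilon)$. □

## 3 Convergence rates

We use the same parameter choice as [1].

**Definition 3.1** *Fix $0<q<1$ and $\tau>1$. A parameter $\alpha$ obeys the sequential discrepancy principle if*

$$\|F(x_\alpha^\delta)-y^\delta\|\le\tau\delta<\|F(x^\delta_{\alpha/q})-y^\delta\|. \tag{3.1}$$

Since $\|F(x_\alpha^\delta)-y^\delta\|^p\le\delta^p+p\alpha\|x^\dagger\|$, the sequence $q^j\alpha_0$ contains such a parameter whenever the residual at $\alpha_0$ exceeds $\tau\delta$.

**Theorem 3.2** *Let Assumption 2.1 and either (L) or (U) hold. Suppose that, as $t\to0$, the function $\varphi(t)$ has the behaviour listed in the corresponding cell of the table.*

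| Regularity of $F$ | under (L) | under (U) |
|---|---|---|
| $C^2$ | $O(t^{1/2})$ | $O(t^{1/2})$ |
| $C^m$, $m\ge3$ | $o(t^{1/3})$ | $O(t^{1/m})$ |
| analytic | $o(t^{1/3})$ | $o(1/\log(1/t))$ |
| polynomial | $o(t^{1/3})$ | no restriction |
| quadratic | no restriction | no restriction |

*Then (2.3) holds on $\mathcal D(F)$, and every choice of $\alpha$ satisfying (3.1) gives*

$$\|x_\alpha^\delta-x^\dagger\|=O(\varphi(\delta))\qquad\text{as }\delta\to0. \tag{3.2}$$

**Proof.** We first show that, for small $h\neq0$,

$$\|Ah\|\le2K\|F(x^\dagger+h)-y\|+E(h),\qquad\text{where }\varphi(E(h))=o(\|h\|). \tag{3.3}$$

Under (L), apply that condition at $x^\dagger+h/2$ and use Lemma 2.4(i). This gives $E(h)=o(\|h\|^2)$ for $C^2$ operators, $E(h)=O(\|h\|^3)$ for $C^3$ operators, and $E=0$ for quadratic ones. In each case the table yields (3.3).

Under (U), Lemma 2.4(ii) gives $E(h)=o(\|h\|^m)$ for $C^m$ operators. For polynomials it gives $E=0$ once $m$ is at least the degree. For analytic $F$, put

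$$c=\min\Big\{\frac{\rho}{8K},\frac{R}{4\mathrm e^2K}\Big\},\qquad m=\lfloor c/\|h\|\rfloor,\qquad 0<\|h\|\le c/2.$$

Since $\omega_m\le2M(m/R)^m$, the last term of (2.2) is at most $6M\mathrm e^{-m}$. Hence $E(h)=O(\mathrm e^{-c/\|h\|})$, and (3.3) again follows from the table.

Insert (3.3) into (2.1). By concavity,

$$\beta\|h\|\le\|x^\dagger+h\|-\|x^\dagger\|+2K\varphi(\|F(x^\dagger+h)-y\|)+o(\|h\|).$$

Absorbing the last term, as in [13], proves (2.3) near $x^\dagger$. Lemma 2.5 extends it to $\mathcal D(F)$.

The remaining step follows [9]. Let $\Delta=\|F(x^\delta_{\alpha/q})-y^\delta\|>\tau\delta$. Minimality of $x^\delta_{\alpha/q}$ and (2.3) give

$$\frac{1-\tau^{-p}}p\,\Delta\delta^{p-1}\le\frac{\Delta^p-\delta^p}p\le\frac\alpha q\,C\varphi(2\Delta)\le\frac{2C\alpha\Delta}{q\delta}\varphi(\delta).$$

Thus $\delta^p/\alpha=O(\varphi(\delta))$. Minimality of $x^\delta_\alpha$ and (2.3) now imply

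$$\beta'\|x_\alpha^\delta-x^\dagger\|\le\frac{\delta^p}{p\alpha}+C(\tau+1)\varphi(\delta)=O(\varphi(\delta)).\qquad\square$$

**Remark 3.3** The midpoint argument is not tied to $\ell^1$. Let $F$ be $C^3$ near a convex subset $V$ of a Banach space, with $F'''$ bounded on $V$. Suppose that

$$\|x-\tilde x\|\le C\|F'(z)(x-\tilde x)\|^\theta\qquad\text{for all }x,\tilde x,z\in V,$$

where $1/3<\theta\le1$. Taking $z=(x+\tilde x)/2$ and absorbing a term $O(\|x-\tilde x\|^{3\theta})$ gives $\|x-\tilde x\|\le2C\|F(x)-F(\tilde x)\|^\theta$ for sufficiently close $x,\tilde x\in V$. In this setting, a bound on the third derivative lowers the restriction $\theta>1/2$ of [13] to $\theta>1/3$.

## 4 Sharpness of the thresholds and examples

In this section we assume

$$\|Ae_k\|\to0\qquad\text{and}\qquad e_k=A^*f_k,\quad f_k\in Y_0^*,\quad k\in\mathbb N. \tag{4.1}$$

Then $A$ is injective and $\|A-AP_n\|\to0$. Diagonal operators satisfy (4.1). The data space will be $Y=Y_0\times\ell^2$ with the Euclidean product norm, which is a Hilbert space if $Y_0$ is one.

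**Definition 4.1** *Let $\psi$ be an index function. We call $F$ $\psi$-slow at $x^\dagger$ if, for every sufficiently small $\delta>0$, there is $\tilde x\in\mathcal D(F)$ with*

$$\|F(\tilde x)-F(x^\dagger)\|\le\delta,\qquad\|\tilde x\|\le\|x^\dagger\|-\psi(\delta).$$

For the admissible data $y^\delta=F(\tilde x)$, every minimizer of (1.2) has norm at most $\|\tilde x\|$. Consequently,

$$\|x_\alpha^\delta-x^\dagger\|\ge\psi(\delta)\qquad\text{for all }\alpha>0\text{ and }p\ge1.$$

Both counterexamples use remote coordinates $k_j$ as switches. Moving a switch by $r_j$ costs about $r_j$ in the penalty. It also cancels the effect on the data of a shift $g_j$ that lowers the penalty by $3r_j$. The next lemma selects these objects.

**Lemma 4.2 (selection of switches)** *Let $\mathcal K\subset\ell^1\setminus\{0\}$ be nonempty and compact, and let $\psi$ be an index function. Let $\Theta(r)=r^m$ with $m\ge2$, or $\Theta(r)=\mathrm e^{-b/r}$ with $b>0$. Put*

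$$\Lambda(x)=\liminf_{t\to0}\frac{t}{\Theta(d_x(t)/5)}.$$

*Suppose that one of the following holds.*

(I) *$\Lambda=0$ on $\mathcal K$. In this case set $\lambda_n=4^{-n}$.*

(II) *$A$ is diagonal and $\Lambda<\Lambda_0<\infty$ on $\mathcal K$. In this case set $\lambda_n=2\Lambda_0$.*

*Then there are a partition of $\mathbb N$ into consecutive finite blocks $J_n$, numbers $r_j>0$, finitely supported $g_j\ne0$ and distinct indices $k_j$ with these properties:*

(i) *For $j\in J_n$, one has $r_j\le1/n$, $\|g_j\|\le1/n$, $P_ng_j=0$ and $\|Ag_j\|\le\lambda_n\Theta(r_j)$.*

(ii) *$(g_l)_{k_j}=0$ for all $l,j$.*

(iii) *$|x_{k_j}|\le r_j^2/16$ for all $x\in\mathcal K$ and all $j$.*

(iv) *For all sufficiently small $\delta>0$ and every $x\in\mathcal K$, some $j$ satisfies*

$$\|x+g_j\|<\|x\|-3r_j,\qquad r_j\ge\psi(\delta),\qquad2\|Ae_{k_j}\|\le\delta.$$

*If $\mathcal K$ is a single point, one can take $J_n=\{n\}$.*

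**Proof.** Fix $x\in\mathcal K$ and $n,N\in\mathbb N$. We first find $r\in(0,1/n]$ and a finitely supported $g$ with

$$\|g\|\le1/n,\quad P_Ng=0,\quad\|Ag\|\le\lambda_n\Theta(r),\quad\|x+g\|<\|x\|-3r. \tag{4.2}$$

Let $t\to0$ along a sequence realizing $\Lambda(x)$, and set $r=d_x(t)/5$. Then $r\to0$ by Lemma 2.2, and $t=O(\Theta(r))=o(r)$. By the definition of $d_x$ and truncation, there is a finitely supported $\hat g$ with $\|A\hat g\|\le2t$ and $\|x+\hat g\|<\|x\|-4r$.

Put $g=\hat g-P_N\hat g$. By (4.1),

$$\|P_N\hat g\|\le2t\sum_{k\le N}\|f_k\|=O(t).$$

Hence the last inequality of (4.2) eventually holds, and $\|Ag\|=O(t)$. In case (I) this is $o(\Theta(r))$. In case (II) we eventually have $\|Ag\|\le2t\le2\Lambda_0\Theta(r)$. Finally, Lemma 2.2(i) at the point $x$ shows that $\|g\|\to0$, because $\|x+g\|\le\|x\|$ and $Ag\to0$. This proves (4.2).

Only the last condition in (4.2) involves $x$, and it is open in $x$. By compactness, finitely many pairs $(r,g)$ therefore serve all of $\mathcal K$. Call such a collection an *$(n,N)$-family*. For a single point, one pair suffices.

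Let $J_1$ label a $(1,1)$-family, and put $\delta_0=1$. For $n=1,2,\dots$, perform three steps.

1. Let $J_{n+1}$ label an $(n+1,N)$-family, where $N$ exceeds $n$ and all indices $k_j$ chosen so far.
2. Choose $0<\delta_n<\delta_{n-1}/2$ with $\psi(\delta_n)\le\min_{j\in J_{n+1}}r_j$.
3. For $j\in J_n$, choose new distinct indices $k_j$ beyond the supports of all $g_l$ chosen so far. Take them so large that (iii) holds and $2\|Ae_{k_j}\|\le\delta_n$.

Step 3 is possible because $\sup_{x\in\mathcal K}|x_k|\to0$ and $\|Ae_k\|\to0$. Properties (i) and (iii) hold by construction, and steps 1 and 3 give (ii).

For (iv), let $\delta_n\le\delta<\delta_{n-1}$ with $n\ge2$, and take the pair in $J_n$ that serves $x$. Then $r_j\ge\psi(\delta_{n-1})\ge\psi(\delta)$ and $2\|Ae_{k_j}\|\le\delta$. □

**Theorem 4.3 (a cubic operator)** *Let $A$ satisfy (4.1), let $\mathcal K\subset\ell^1$ be nonempty and compact, and let $\psi$ be an index function. Suppose that either*

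(I) *$\limsup_{t\to0}d_x(t)/t^{1/3}=\infty$ for every $x\in\mathcal K$, or*

(II) *$A$ is diagonal and $\inf_{x\in\mathcal K}\limsup_{t\to0}d_x(t)/t^{1/3}>0$.*

*Then there is an injective, weak\*-to-weak sequentially continuous polynomial $F:\ell^1\to Y$ of degree three which is $\psi$-slow at every point of $\mathcal K$ and satisfies*

$$\|Ah\|\le(1+6\|x\|)\,\|F'(x)h\|\qquad\text{for all }x,h\in\ell^1. \tag{4.3}$$

*Moreover, $e_k=F'(x)^*f_k(x)$, where $f_k(x)$ is affine in $x$ and $\|f_k(x)\|\le(1+6\|x\|)\|f_k\|$. In case (I), $F$ is compact.*

**Proof.** Apply Lemma 4.2 with $\Theta(r)=r^3$. Write $\xi_j=x_{k_j}$ and $v_j=Ag_j/r_j^3\ne0$, and define $F=(F_1,F_2)$ by

$$F_1(x)=Ax-\sum_j(4\xi_j^3-3r_j\xi_j^2)v_j,\qquad [F_2(x)]_j=\|v_j\|\,\xi_j(\xi_j-r_j). \tag{4.4}$$

*Continuity.* The $v_j$ and $r_j$ are bounded and $\sum_j|\xi_j|\le\|x\|$, so $F$ is a continuous cubic polynomial.

In case (I), $\|v_j\|\to0$. On bounded sets, $F$ is then a uniform limit of continuous maps depending on finitely many coordinates. It is therefore compact and weak\*-to-norm sequentially continuous.

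In case (II), $P_nv_j=0$ for $j\in J_n$, so $v_j\rightharpoonup0$. The same approximation then applies to $\langle\eta,F(\cdot)\rangle$ for every $\eta\in Y^*$, which gives weak\*-to-weak sequential continuity.

*Injectivity.* By (ii), $\langle f_{k_j},v_l\rangle=(g_l)_{k_j}/r_l^3=0$. Thus $\langle f_{k_j},F_1(x)\rangle=\xi_j$. Hence $F(x)$ determines all $\xi_j$, then $Ax$, and then $x$.

*The derivative.* We have

$$F_1'(x)h=Ah-6\sum_j\xi_j(2\xi_j-r_j)h_{k_j}v_j,\qquad[F_2'(x)h]_j=\|v_j\|(2\xi_j-r_j)h_{k_j}.$$

Therefore $A=S(x)F'(x)$, where

$$S(x)(z,\zeta)=z+6\sum_j\xi_j\zeta_j\frac{v_j}{\|v_j\|},\qquad(z,\zeta)\in Y.$$

The operator $S(x)$ is affine in $x$ and has norm at most $1+6\|x\|$. This proves (4.3), and we may take $f_k(x)=S(x)^*f_k$.

*Slowness.* Let $x\in\mathcal K$ and let $\delta$ be small. Take $j$ from (iv) and set

$$u=r_j-2\xi_j,\qquad s=(u/r_j)^3,\qquad\tilde x=x+sg_j+ue_{k_j}.$$

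By (ii), passing from $x$ to $\tilde x$ replaces $\xi_j$ by $r_j-\xi_j$ and leaves the other $\xi_l$ unchanged. Thus $F_2(\tilde x)=F_2(x)$. The polynomial $c(\xi)=4\xi^3-3r_j\xi^2$ satisfies

$$c(r_j-\xi)-c(\xi)=(r_j-2\xi)^3.$$

It follows that

$$F_1(\tilde x)-F_1(x)=sAg_j+uAe_{k_j}-u^3v_j=uAe_{k_j}. \tag{4.5}$$

By (iii), $|u/r_j-1|\le r_j/8\le1/8$. Hence $|u|\le9r_j/8$ and $|s-1|\le r_j/2$. In particular, $\|F(\tilde x)-F(x)\|\le2\|Ae_{k_j}\|\le\delta$. Using $\|g_j\|\le1$, we also obtain

$$\|\tilde x\|\le\|x+g_j\|+\tfrac12r_j+\tfrac98r_j\le\|x\|-r_j\le\|x\|-\psi(\delta).\qquad\square$$

The second counterexample winds each switch around a circle.

**Theorem 4.4** *Let $A$ satisfy (4.1), and let $\psi$ be an index function. Suppose that, as $t\to0$, either*

(a) *$d_{x^\dagger}(t)$ is not $O(t^{1/m})$, where $m\ge2$, or*

(b) *$d_{x^\dagger}(t)$ is not $o(1/\log(1/t))$.*

*Then there is an injective, compact, weak\*-to-norm sequentially continuous $F:\ell^1\to Y$ which is $\psi$-slow at $x^\dagger$ and satisfies*

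$$\tfrac12\|Ah\|\le\|F'(x)h\|=\|F'(x^\dagger)h\|\qquad\text{for all }x,h\in\ell^1. \tag{4.6}$$

*It is of class $C^m$ in case (a) and analytic in case (b).*

**Proof.** In case (a), $\Theta(r)=r^m$ gives $\Lambda(x^\dagger)=0$. In case (b), there is $b>0$ with $d_{x^\dagger}(t)\log(1/t)\ge10b$ along a sequence $t\to0$. With $r=d_{x^\dagger}(t)/5$ this means $t\le\mathrm e^{-2b/r}$, so $\Theta(r)=\mathrm e^{-b/r}$ gives $\Lambda(x^\dagger)=0$.

Apply Lemma 4.2(I) to $\mathcal K=\{x^\dagger\}$. Put $a_j=2^{-j}\Theta(r_j)$, so that $\|Ag_j\|\le2^{-j}a_j$. Identify $\ell^2$, as a real Hilbert space, with its complex counterpart. With $\xi_j=x_{k_j}$, define

$$F_1(x)=Ax-\sum_j\frac{\xi_j}{r_j}Ag_j,\qquad[F_2(x)]_j=a_j\exp(2\pi\mathrm i\,\xi_j/r_j).$$

The map $F_1$ is bounded and linear, since $\|Ag_j\|/r_j=O(4^{-j})$. The $l$-th derivative of $[F_2]_j$ has norm $a_j(2\pi/r_j)^l$. In case (a) this is at most $2^{-j}(2\pi)^l$ for $l\le m$. In case (b) it is at most $2^{-j}l!(2\pi/b)^l$ for all $l$. Summation over $j$ proves the stated regularity. Compactness, sequential continuity and injectivity follow as in Theorem 4.3.

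The quantity

$$\|F_2'(x)h\|^2=\sum_j(2\pi a_jh_{k_j}/r_j)^2$$

does not depend on $x$. By the Cauchy–Schwarz inequality,

$$\|Ah-F_1(h)\|\le\sum_j2^{-j}a_j|h_{k_j}|/r_j\le\|F_2'(x)h\|.$$

These two facts give (4.6).

Finally, take $j$ from (iv) and put $\tilde x=x^\dagger+g_j+r_je_{k_j}$. Then $F(\tilde x)-F(x^\dagger)=(r_jAe_{k_j},0)$ has norm at most $\delta$, and $\|\tilde x\|\le\|x^\dagger\|-2r_j\le\|x^\dagger\|-\psi(\delta)$. □

We can now answer the question posed in the introduction.

**Theorem 4.5 (exactness of the table)** *Let $A$ be diagonal, $x^\dagger\ne0$ and $\varphi=2d_{x^\dagger}$. Fix a cell of the table in Theorem 3.2. Consider all operators $F$ that belong to its row and column and satisfy Assumption 2.1(a)–(c) with $y=F(x^\dagger)$.*

(i) *If $\varphi$ has the behaviour listed in the cell, each of these operators has the rate (3.2) under the sequential discrepancy principle.*

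(ii) *Otherwise, for every index function $\psi$, one of these operators is injective on $\ell^1$ and $\psi$-slow at $x^\dagger$.*

**Proof.** Part (i) follows from Lemma 2.2(ii) and Theorem 3.2. For (ii), use Theorem 4.3(II) with $\mathcal K=\{x^\dagger\}$ in the cells containing $o(t^{1/3})$. In the other cells with a restriction, use Theorem 4.4, whose operators satisfy both (L) and (U). □

For $Y_0=c_0$, condition (L) is (1.5) and $d_{x^\dagger}=\Phi$. This gives the alternative stated in the introduction.

**Example 4.6 (Hölder rates)** Let $w_k=k^{\nu-1}$ with $\nu>1$, let $\mu>0$, and consider the compact set

$$\mathcal K=\{x:\ c_1k^{-\mu-1}\le|x_k|\le c_2k^{-\mu-1}\text{ for all }k\},\qquad0<c_1\le c_2.$$

Splitting (1.6) at $k\sim t^{-1/(\mu+\nu)}$ gives $\Phi(t)\asymp t^{\mu/(\mu+\nu)}$, uniformly for $x^\dagger\in\mathcal K$.

If $2\mu>\nu$, every $C^3$ operator satisfying Assumption 2.1(a)–(c) and (1.5) has the rate $\delta^{\mu/(\mu+\nu)}$. Condition (1.4) is not needed, and the factor $\kappa$ of [1] disappears. The restriction to exponents above $1/2$ would require $\mu>\nu$, which is twice the decay exponent.

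If $2\mu\le\nu$, then for each $\psi$ a single cubic operator, satisfying (1.5) on every bounded set, is $\psi$-slow at *all* points of $\mathcal K$.

The same conclusions hold with Hilbert data spaces if (1.5) is replaced by (L) for $A=\operatorname{diag}(k^{-a}):\ell^1\to\ell^2$, where $a>0$ and $\nu=a+1/2$. Indeed, the Cauchy–Schwarz inequality gives $d_x(t)\le C(n^{-\mu}+n^\nu t)$, and $g=P_nx-x$ gives the matching lower bound. □

**Example 4.7 (exponentially growing source elements)** Let $A$ be diagonal with $Y_0=c_0$ and $w_k=\mathrm e^{ak}$, $a>0$. If $|x_k^\dagger|\asymp\mathrm e^{-\gamma k}$, then $\Phi(t)\asymp t^{\gamma/(a+\gamma)}$, and the exact condition for $C^3$ operators under (L) is $2\gamma>a$. If $|x^\dagger_k|\asymp k^{-\mu-1}$, then $\Phi(t)\asymp(\log(1/t))^{-\mu}$, and the exact condition for analytic operators under (U) is $\mu>1$. □

**Remark 4.8** Theorem 3.2 applies in situations where (1.4) fails for every power function $\sigma$. Take the operator (4.4) in case (I), and put $\varepsilon_j=\|v_j\|r_j^2\le1/4$. In step 3 of Lemma 4.2 we may also require $\|Ae_{k_j}\|\le\varepsilon_j^j$.

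At any finitely supported $x^\dagger\ne0$, Lemma 2.2(i) and Theorem 3.2 give the rate $O(\delta)$. However, the increments $h^{(j)}=g_j+r_je_{k_j}$ tend to zero, and for large $j$ the derivative formula and the identity (4.5) show that

$$\|F'(x^\dagger)h^{(j)}\|\ge\varepsilon_j,\qquad\|F(x^\dagger+h^{(j)})-F(x^\dagger)\|\le\varepsilon_j^j.$$

## 5 Conclusions

For $C^3$ operators under Assumption 2.1, the uniform smoothness condition (1.5) guarantees the linear rate $\Phi(\delta)$ when this rate is faster than the cube root. Otherwise it guarantees no rate at all. Neither analyticity nor affine dependence of the source elements on $x$ moves this threshold, whereas an upper bound on the neighbouring derivatives does.

Exactness has been proved for diagonal comparison operators. For general $A$, the positive results use $\varphi$ and the counterexamples use the possibly smaller function $d_{x^\dagger}$, so a gap may remain. The counterexamples are also built for this purpose. It is open whether the cube root transition occurs in a coefficient identification problem for a differential equation.
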